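\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{mytheorem}{Theorem}
\newtheorem{mylemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\myproof}{\noindent {\bf Proof:\ \ }}
\newcommand{\myqed}{\mbox{$\diamond$}\medskip}
\begin{document}

\title{Approximating the Welfare of Sequential Allocation in Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a draft, $n$ agents with additive utilities pick items sincerely, each
taking one item per round. It is NP-hard for a chair to find the picking order
that maximizes social welfare. We determine how closely she can approach the
optimum. We give polynomial time algorithms with ratio
$O(\log n/\log\log n)$ for utilitarian welfare and $O(\log n)$ for
egalitarian welfare. Under the Exponential Time Hypothesis, no polynomial time
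algorithm improves on either order of growth. Assuming only that P $\neq$ NP,
neither welfare can be approximated within $(\log n)^{1-\varepsilon}$ for any
fixed $\varepsilon>0$. These results hold whether the order may be chosen
afresh in each round, must be reversed after each round, or must stay the
same.
\end{abstract}

\section{Introduction}

Courses, players and heirlooms are often shared out by letting people take
turns. No money changes hands, and everybody can check that the rules were
followed. For the sake of fairness, the turns usually come in rounds in which
each agent picks once. A picking order, or policy, of this kind is called
{\em recursively balanced}. Two special forms are common. A {\em strictly
alternating} policy (round robin) uses the same order in every round. A
{\em balanced alternating} policy (the snake draft) reverses the order from
one round to the next, as in the course draft studied by \citet{bc}.

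The chair who runs the draft still has to choose the policy, and her choice
affects the welfare of the outcome. How much of the attainable welfare can she
secure with a reasonable amount of computation? Does it matter whether she
cares about the total utility or about the worst off agent? Does it help if
she may reorder the agents in every round?

\citet{akwx} introduced this control problem. They proved that deciding
whether a given utilitarian or egalitarian welfare is possible is NP-complete,
both for recursively balanced and for balanced alternating policies. Their
reductions give only constant gaps. On the positive side, round robin with a
random order gives each agent at least $1/n$ of her total utility in
expectation \citep{blms}, and so approximates utilitarian welfare within a
factor of $n$. To our knowledge, no ratio sublinear in $n$ was known for any
of these problems.

We settle the order of growth of the best ratio, supposing additive utilities,
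sincere picking and, for the lower bounds, the Exponential Time Hypothesis
(ETH). The following hold for each of the three classes of policies.
\begin{itemize}
\item Egalitarian welfare can be approximated in polynomial time within
$O(\log n)$, and utilitarian welfare within $O(\log n/\log\log n)$
(Theorems~\ref{egal} and~\ref{util}).
\item Unless ETH fails, no polynomial time algorithm achieves $o(\log n)$ for
egalitarian welfare, or $o(\log n/\log\log n)$ for utilitarian welfare
(Theorem~\ref{eth}).
\item For every fixed $\varepsilon>0$, it is NP-hard to approximate either
welfare within $(\log n)^{1-\varepsilon}$ (Theorem~\ref{np}).
\end{itemize}
Under ETH, therefore, the choice of objective changes the answer, whilst the
freedom to reorder the agents does not. The ratios do not depend on the number
of items.

The difficulty for an algorithm is that a single order has to serve for all
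the rounds, and every pick changes what is left for later. We compare drafts
with the continuous process in which the agents eat the items simultaneously.
We show that no policy can keep an item available for much longer than this
process does, and we construct an order under which no item disappears much
too early. For the lower bounds, we show that keeping one item available can
encode a monotone formula.

\section{Policies and welfare}

There are $n\geq 3$ agents and $m=kn$ items. As usual, items of no value are
added if $n$ does not divide $m$. Agent $i$ has a non-negative rational
utility $u_i(x)$ for each item $x$, and her utility for a set of items is the
sum. She also has a fixed strict ranking of the items which is consistent with
$u_i$. At each of her turns she takes the highest ranked item still available.
A recursively balanced policy $\pi$ consists of $k$ rounds, each of which is
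an order of all the agents. We write $u_i(\pi)$ for the utility that $i$
obtains. The utilitarian welfare of $\pi$ is $\sum_i u_i(\pi)$, and its
egalitarian welfare is $\min_i u_i(\pi)$.

\begin{center}
\fbox{\begin{minipage}{0.85\textwidth}
{\sc Maximum Utilitarian/Egalitarian Welfare}, with ratio $\rho$

{\bf Input:} the utilities and rankings of the agents.

{\bf Output:} a policy in a given class whose utilitarian/egalitarian welfare
is at least $1/\rho$ times the maximum over that class.
\end{minipage}}
\end{center}

A balanced or strictly alternating policy is determined by the order of its
first round. We call a round {\em forward} if it uses this order and
{\em backward} if it uses the reverse. Our algorithms return a policy of
either of these two types, and compete with the best recursively balanced
policy. They thus apply to all three classes at once.

We compare bundles one threshold at a time. For $v\geq 0$, let $c_i^\pi(v)$ be
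the number of items worth more than $v$ to agent $i$ that she gets under
$\pi$. These are her first $c_i^\pi(v)$ picks. If her first pick is $x$, then
$c_i^\pi(v)\geq 1$ exactly when $v<u_i(x)$, and
\begin{equation}\label{layer}
u_i(\pi)=\int_0^{u_i(x)} c_i^\pi(v)\,dv .
\end{equation}

\section{Egalitarian welfare}

The first round is easy to control. The following fact is standard
\citep{as}.

\begin{mylemma}\label{first}
Given a matching of all the agents to distinct items, we can find in
polynomial time an order for the first round in which each agent picks her
matched item or one that she prefers.
\end{mylemma}
\myproof
For as long as possible, move an agent to an unmatched item that she prefers,
or trade along a cycle of agents who each prefer the item of the next. Each
step improves the sum of the ranks, so there are at most $nm$ steps. At the
end, envy is acyclic. Order the agents so that each comes after all those she
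envies. Each then picks the item that she holds.
\myqed

The later rounds are hard to control, but there is a limit to how much they
can matter. Throughout, let $\beta=2\log_2 n+3$.

\begin{mylemma}\label{two}
For any recursively balanced policies $\pi$ and $\sigma$, any agent $i$ and
any $v\geq 0$, we have $c_i^\pi(v)\leq 2c_i^\sigma(v)+\beta$.
\end{mylemma}
\myproof
For $0\leq s,t\leq k$, let $R(s,t)$ be the number of items that are picked in
the first $s$ rounds of $\sigma$ but are still available after $t$ rounds of
$\pi$. Then $R(0,t)=0$ and $R(s,0)=ns$.

Let $s,t\geq 1$. The difference $R(s,t)-R(s-1,t)$ counts the agents whose
$s$th pick under $\sigma$ is available after $t$ rounds of $\pi$. Such an
agent prefers her $t$th pick under $\pi$ to this item. Her $t$th pick under
$\pi$ is therefore taken within the first $s$ rounds of $\sigma$. The number
of agents with the latter property is $R(s,t-1)-R(s,t)$. Hence
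\[
2R(s,t)\leq R(s-1,t)+R(s,t-1).
\]
Since $\frac12+\frac32=2$, induction gives $R(s,t)\leq n\,2^s(2/3)^t$.

Now let $t=c_i^\pi(v)$ and $s=c_i^\sigma(v)$. We may suppose $t>s$. Agent $i$
prefers her $t$th pick under $\pi$ to her $(s+1)$th pick under $\sigma$, so
the former is counted by $R(s+1,t-1)$. Thus $(3/2)^{t-1}\leq n2^{s+1}$. As
$(3/2)^2>2$, we get $t-1\leq 2(\log_2 n+s+1)$.
\myqed

It follows that an agent's first pick determines her final utility up to a
logarithmic factor. This turns the choice of a policy into a matching problem.

\begin{mytheorem}\label{egal}
In polynomial time we can find a balanced alternating policy whose egalitarian
welfare is within a factor $8\log_2 n+16$ of the maximum over all recursively
balanced policies. The same holds for strictly alternating policies.
\end{mytheorem}
\myproof
Run any recursively balanced policy $\sigma$, and let $B_i$ be the bundle of
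agent $i$. Define
\[
w_i(x)=\int_0^{u_i(x)}\bigl(\beta+c_i^\sigma(v)\bigr)\,dv
=\beta u_i(x)+\sum_{y\in B_i}\min\{u_i(x),u_i(y)\}.
\]
Suppose that $x$ is the first pick of $i$ under a recursively balanced policy
$\pi$, and let $v<u_i(x)$. Using Lemma~\ref{two} in both directions and
$c_i^\pi(v)\geq1$, we get
\[
\tfrac12 c_i^\pi(v)\leq\beta+c_i^\sigma(v)\leq 2\beta+2c_i^\pi(v)
\leq(2\beta+2)\,c_i^\pi(v).
\]
By (\ref{layer}), it follows that
\begin{equation}\label{proxy}
\tfrac12u_i(\pi)\leq w_i(x)\leq(2\beta+2)\,u_i(\pi).
\end{equation}
Compute a matching $\mu$ of the agents to distinct items that maximizes
$\min_i w_i(\mu(i))$. This is a bottleneck assignment problem. The first round
of an optimal policy shows that its value is at least half the optimal
egalitarian welfare. Apply Lemma~\ref{first} to $\mu$ and extend the order to
a policy of the required type. Since $w_i(x)$ is non-decreasing in $u_i(x)$,
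(\ref{proxy}) shows that each agent obtains at least
$w_i(\mu(i))/(2\beta+2)$. The ratio is at most $4\beta+4$.
\myqed

\section{Utilitarian welfare}

For utilitarian welfare we can do better, by taking some control of the rounds
after the first. Our guide is the eating process of \citet{bm}, run until
nothing is left. Each item is one unit of food, and each agent eats at unit
speed from her favourite item that is not yet finished. The process ends at
time $k$. Let $\tau_x$ be the time at which item $x$ is finished. These times
can be computed in polynomial time.

We first show that an item which is eaten early cannot last long in any draft.

\begin{mylemma}\label{late}
Let $\theta\geq1$. If item $x$ is available after $r$ rounds of a recursively
balanced policy, then
\[
r\leq\frac{\theta\tau_x+\ln n}{\ln(1+\theta)} .
\]
\end{mylemma}
\myproof
Let $\Phi_r$ be the sum of $e^{-\theta\tau_y}$ over the items $y$ available
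after $r$ rounds. All of $y$ is eaten by time $\tau_y$. Hence $\Phi_r$ is at
most the sum, over the agents, of the integral of $e^{-\theta s}$ over the
times $s$ at which the agent eats one of these items. In particular,
$\Phi_0\leq n/\theta\leq n$.

For $r\geq1$, let $y_i$ be the pick of agent $i$ in round $r$. She prefers
$y_i$ to every item available after this round, so she eats such items only
after time $\tau_{y_i}$. Therefore
\[
\Phi_r\leq\sum_i\int_{\tau_{y_i}}^\infty e^{-\theta s}\,ds
=\frac1\theta\sum_i e^{-\theta\tau_{y_i}}=\frac{\Phi_{r-1}-\Phi_r}{\theta}.
\]
This gives $e^{-\theta\tau_x}\leq\Phi_r\leq n(1+\theta)^{-r}$.
\myqed

Next we want an order under which items that are eaten late survive the first
few rounds. A natural idea is to move an agent forward whenever all her good
items are taken. In a balanced alternating policy, however, moving her forward
in one round moves her back in the next. We get round this by sorting the
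agents into groups whose sizes have geometrically decreasing bounds, and
arranging the groups so that they have no long monotone subsequence. The
arrangement is the usual extremal example for the theorem of \citet{es}.

\begin{mylemma}\label{early}
Let $t\geq1$ be an integer, $D=\lceil\sqrt{1+\log_2 n}\,\rceil$ and
$T=t(4t+1)D$. In polynomial time we can find a balanced alternating policy
under which every agent prefers each of her picks in the first $t$ rounds to
every item $x$ with $\tau_x>T$. The same holds for strictly alternating
policies.
\end{mylemma}
\myproof
If $k\leq T$ there is no such item, so suppose $k>T$. Put $b=4t+1$ and divide
the time interval $[0,T]$ into periods $1,\ldots,tD$ of length $b$. Let
$A_i(\ell)$ be the longest initial segment of the ranking of $i$ whose items
are all finished by the end of period $\ell$. Let $E_i(\ell)$ consist of the
items in $A_i(\ell)$ of which $i$ eats a positive amount in period $\ell$. An
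agent leaves an item only when it is finished. Every item that she eats in
this period, except perhaps the last, is therefore in $E_i(\ell)$. Hence
\begin{equation}\label{mass}
\mbox{agent $i$ eats at least $b-1=4t$ units of the items in $E_i(\ell)$.}
\end{equation}

\smallskip\noindent{\em A draft with clones.}
We maintain sets of agents $S_0\supseteq S_1\supseteq\cdots$. Initially $S_0$
contains every agent and the other sets are empty. We will see that $S_j$
remains empty for $j\geq D^2$. Each agent in $S_j$ has a clone in {\em group}
$j$. Write $j=pD+q$ with $0\leq p,q<D$. Order the groups by increasing $p$
and, for equal $p$, by decreasing $q$. Within a group, order the clones by the
names of their agents. The clones play $t$ rounds, using this order in the
forward rounds and its reverse in the backward rounds.

A turn of a clone of group $j=pD+q$ in round $r$ has the {\em index}
\[
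\ell=\begin{cases}(r-1)D+p+1&\mbox{if round $r$ is forward,}\\
(r-1)D+q+1&\mbox{if round $r$ is backward.}\end{cases}
\]
At a turn of index $\ell$, a clone of agent $i$ takes her favourite available
item in $A_i(\ell)$. If there is none, she takes nothing and the turn
{\em fails}. This draft has two properties.
\begin{enumerate}
\item[(a)] If $j'<j$ and a turn of group $j'$ precedes a turn of group $j$,
then it has a smaller index. This is clear for turns in different rounds.
Within a round, write $j'=p'D+q'$. If the round is forward we must have
$p'<p$. If it is backward we must have $p'=p$ and $q'<q$.
\item[(b)] Adding a clone can only shrink the set of items available at each
of the old turns. Indeed, suppose the same turn is played with available sets
$U\supseteq U'$. If the item taken from $U$ lies in $U'$, then it is also
taken from $U'$. So the inclusion is preserved. It is also preserved by extra
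turns that remove items from $U'$ alone.
\end{enumerate}

\smallskip\noindent{\em The algorithm.}
Call an agent's clone of highest group number her {\em top} clone. While some
top clone has a failing turn, choose one such clone, say that of agent $i$ in
group $j$, and add $i$ to $S_{j+1}$. Her older clones stay in the draft.

We claim that $|S_{j+1}|\leq|S_j|/2$ always holds for all $j$. Suppose this is
so just before $i$ is added to $S_{j+1}$. Every agent already in $S_{j+1}$ was
added because her clone in group $j$ had a failing turn. By (b), that turn
still fails. So each agent $a\in S_{j+1}\cup\{i\}$ has a failing turn in group
$j$ of the current draft. Let $\ell_a$ be its index. All the items in
$E_a(\ell_a)$ were taken before this turn. They are unfinished at the end of
period $\ell_a-1$, so they were not taken at turns of smaller index. By (a),
they were taken by groups numbered $j$ or higher. Different agents eat
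different portions of food, so (\ref{mass}) gives
\[
4t\,(|S_{j+1}|+1)\leq\Bigl|\bigcup_a E_a(\ell_a)\Bigr|
\leq t\sum_{j'\geq j}|S_{j'}|\leq 2t\,|S_j| .
\]
This proves the claim. It also shows that $1\leq|S_j|/2\leq n/2^{j+1}$, so
$j+1\leq\log_2n<D^2$ as required. There are never more than $2n$ clones, and
so the algorithm stops after at most $n$ steps.

When it stops, no turn of a top clone fails. Delete all the other clones. By
(b), none of the remaining turns fails. A turn that does not fail is a sincere
pick, because $A_i(\ell)$ is an initial segment of the ranking. What remains
is thus the first $t$ rounds of the policy given by the order of the top
clones. In these rounds agent $i$ picks only from $A_i(tD)$. She prefers every
item of this set to every item $x$ with $\tau_x>T$.
\myqed

\begin{mytheorem}\label{util}
In polynomial time we can find a balanced alternating policy whose utilitarian
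welfare is within a factor $O(\log n/\log\log n)$ of the maximum over all
recursively balanced policies. The same holds for strictly alternating
policies.
\end{mytheorem}
\myproof
We return the better of two policies of the required type. The first,
$\sigma$, comes from Lemma~\ref{early} with $t=\lceil\ln\ln n\rceil$. The
second, $\sigma'$, comes from applying Lemma~\ref{first} to a matching of
maximum total utility.

Let $T$ be as in Lemma~\ref{early}, and put
\[
\theta=(\ln n)^{1/3},\qquad
\alpha=1+\frac{\theta T+\ln n}{\ln(1+\theta)} .
\]
Then $\theta T=O((\log n)^{5/6}(\log\log n)^2)$, so both $\alpha$ and
$\beta/t$ are $O(\log n/\log\log n)$.

Let $\pi$ be an optimal recursively balanced policy, and let $x_i$ be the
first pick of agent $i$ under $\pi$. Fix $v<u_i(x_i)$. Suppose first that
every item $x$ with $u_i(x)>v$ has $\tau_x\leq T$. One of these items is
available after $c_i^\pi(v)-1$ rounds of $\pi$, so $c_i^\pi(v)\leq\alpha$ by
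Lemma~\ref{late}. Suppose instead that some such item has $\tau_x>T$. Then
$k>t$, and $c_i^\sigma(v)\geq t$ by Lemma~\ref{early}. Lemma~\ref{two} now
gives $c_i^\pi(v)\leq(2+\beta/t)\,c_i^\sigma(v)$. Integrating the sum of the
two bounds, we obtain
\[
u_i(\pi)\leq\alpha\,u_i(x_i)+(2+\beta/t)\,u_i(\sigma).
\]
The items $x_i$ are distinct, so $\sum_iu_i(x_i)\leq\sum_iu_i(\sigma')$.
Summing over the agents shows that the ratio is at most $\alpha+2+\beta/t$.
\myqed

\section{Keeping an item available}

We now turn to lower bounds. In our instances one agent values $L$ prizes, and
the chair has to keep the other agents away from them for $L$ rounds.

We start with a way to keep one agent occupied. Take the points of
$\{0,\ldots,q-1\}^L$ as agents. A {\em line in direction} $r$ is a set of $q$
points that differ only in coordinate $r$. Some or all of the lines will be
items. Fix a point $z^*$, the {\em champion}. The {\em level} of a point is
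the largest $\lambda\in\{0,\ldots,L\}$ such that it agrees with $z^*$ in the
first $\lambda$ coordinates.

\begin{mylemma}\label{grid}
Suppose that each point of level $\lambda$ begins her ranking with the lines
through her in directions $1,\ldots,\lambda$, in this order. Suppose also that
in the first $L$ rounds a line can only be picked by its own points. For both
balanced and strictly alternating policies, there is a relative order of the
points under which, in each round $r\leq L$, every point of level at least $r$
picks her line in direction $r$.
\end{mylemma}
\myproof
Begin with $z^*$. For $r=L,\ldots,1$, put the points of level $r-1$ at the
back of the order if round $r$ is forward, and at the front if it is backward.
In round $r$, the points of level at least $r$ then pick before those of level
$r-1$.

We use induction on $r$. Let $z$ have level at least $r$. The other points on
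her line in direction $r$ have level exactly $r-1$. By induction, all the
points on this line spent the earlier rounds on their lines in directions
$1,\ldots,r-1$. The line is thus available when round $r$ starts, and it is
the favourite available item of $z$. She picks before its other points, so she
takes it.
\myqed

We reduce from a problem about monotone formulas. Let $V$ be a set of
variables with values in an alphabet $\Sigma$. An {\em atom} has the form
$[X=a]$ with $X\in V$ and $a\in\Sigma$. A formula of {\em height} 1 is a
conjunction of atoms. A formula of height $d+1$ is a conjunction of
disjunctions of formulas of height $d$. An empty disjunction is false. The
size $|\varphi|$ of a formula is its length plus $|V|+|\Sigma|$.

Suppose each variable $X$ is given a set $\Lambda_X\subseteq\Sigma$. We count
$[X=a]$ as true when $a\in\Lambda_X$. A formula is {\em $Q$-satisfiable} if it
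can be made true with sets of size at most $Q$. Thus it is 1-satisfiable
exactly when it has an ordinary satisfying assignment.

We also need universal hashing \citep{cw}. For every positive integer $K$, one
can construct in time polynomial in $|\Sigma|+K$ a family $H_K$ of
$O((|\Sigma|+K)^2)$ maps from $\Sigma$ to a set of size $K$, such that any two
distinct symbols collide under at most a $1/K$ fraction of the maps.

\begin{mytheorem}\label{red}
Let $\varphi$ be a formula of height $d$, and let $L>d$ be an integer. Put
$Q=(2L)^L$ for utilitarian welfare and $Q=2^L$ for egalitarian welfare. In
time bounded by a fixed polynomial in $|\varphi|$, $L^d$ and $Q$, we can
construct an instance with at least $Q$ agents such that:
\begin{enumerate}
\item if $\varphi$ is 1-satisfiable, then some balanced alternating policy and
some strictly alternating policy have welfare at least $L$;
\item if some recursively balanced policy has welfare greater than $d$, then
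$\varphi$ is $Q$-satisfiable.
\end{enumerate}
\end{mytheorem}
\myproof
We describe each agent by a {\em list} of items. Her ranking consists of this
list, then $L$ filler items created for her alone, and then everything else.
Orders that we do not specify are arbitrary. We add further items to make $m$
a multiple of $n$. There are at least $L$ rounds. By induction on the turns,
an agent picks only from her list and her own fillers during the first $L$
rounds.

\smallskip\noindent{\em Encoding the formula.}
For each formula we define a gadget with a distinguished item, its {\em head}.
The gadget of a formula of height 1 is just its head. We call this item a
{\em leaf}, and say that it contains the atoms of the formula. The gadget of a
higher formula has a head, and one {\em clause agent} for each of its
disjunctions. For each member of that disjunction, it also has $L$ fresh
copies of the member's gadget. The clause agent lists the heads of all these
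copies, followed by the head of her own gadget. We call her the {\em parent}
of the heads of the copies.

Take $L$ copies of the gadget of $\varphi$. Their heads are the {\em prizes}.
Their parent is a special agent who lists just the prizes. She has utility 1
for each prize and 0 for all other items. Let $P$ be the total number of
leaves, or 1 if there are none.

Below we add agents called {\em guards}. Their lists contain only leaves and
new items. Whatever the guards are, the following two facts hold.
\begin{enumerate}
\item[(i)] Fix a satisfying assignment, and call a head true if its formula is
true. If no guard picks a true leaf in the first $L$ rounds, then the special
agent gets all $L$ prizes.
\item[(ii)] Fix a recursively balanced policy. Let $\Lambda_X$ be the set of
values $a$ such that some leaf containing $[X=a]$ is available after round 1.
If the special agent gets more than $d$ prizes, then these sets make $\varphi$
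true.
\end{enumerate}
For (i), we show by induction on height that in the first $L$ rounds a true
head can only be picked by its parent. For leaves, this is the hypothesis. A
higher true head is listed only by its parent and by the clause agents of its
gadget. Each of these clause agents lists $L$ true heads before it, and by
induction nobody else takes them. So she does not reach it within $L$ rounds.
As the prizes are true heads, (i) follows.

For (ii), we show by induction that if a head of height $r$ is available after
round $r$, then the sets $\Lambda_X$ make its formula true. For $r=1$ this is
their definition. For $r>1$, each clause agent of the gadget picks in round
$r$ an item that she prefers to the head. This is the head of a member of her
disjunction, and it was available after round $r-1$. Hence each disjunction is
true. If the special agent gets more than $d$ prizes, then a prize is
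available after round $d$, and (ii) follows.

It remains to design guards who can be kept away from the leaves for any one
value of a variable for $L$ rounds, but who cannot spare more than $Q$ values
even for one round.

\smallskip\noindent{\em Guards for utilitarian welfare.}
Identify the range of $H_Q$ with $\{0,\ldots,2L-1\}^L$. For each variable $X$
and each $h\in H_Q$, take $P$ copies of this grid. The points of a copy are
guards, and all of its $L(2L)^{L-1}=Q/2$ lines are items. The guard at $z$
lists her lines in directions $1,\ldots,L$, followed by all the leaves that
contain an atom $[X=a]$ with $h(a)=z$. Every agent except the special agent
has zero utility for all items.

Suppose that $\varphi$ has a satisfying assignment, which gives $X$ the value
$a_X$. In each grid for $X$ and $h$, use the order of Lemma~\ref{grid} with
champion $h(a_X)$. Concatenate these orders, and append the remaining agents.
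The champions pick lines for $L$ rounds, and the other guards list no true
leaf. By (i), the welfare is $L$.

Conversely, suppose that a recursively balanced policy has welfare greater
than $d$. By (ii), it suffices to show that $|\Lambda_X|\leq Q$ for each $X$.
We may suppose that $\Lambda_X$ is not empty, so that at most $P-1$ leaves are
picked in round 1. Fix $h\in H_Q$, and consider the $P$ grids for $X$ and $h$.
Each guard at a point of $h(\Lambda_X)$ lists a leaf that survives round 1. In
that round she therefore picks a line or a leaf. Hence
\[
P\,|h(\Lambda_X)|\leq PQ/2+P-1,
\]
and so $|h(\Lambda_X)|\leq Q/2$ for every $h$. If $\Lambda_X$ had a subset of
size $Q$, then some $h$ would have at most $\binom Q2/Q=(Q-1)/2$ colliding
pairs on this subset. Its image would have at least $Q-(Q-1)/2>Q/2$ points,
which is a contradiction.

\smallskip\noindent{\em Guards for egalitarian welfare.}
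Here a smaller grid suffices, because the chair must also look after the
guards. A {\em tournament} has the points of $\{0,1\}^L$ as guards, with the
origin as champion. A point of level $r-1<L$ {\em owns} her line in direction
$r$. The other point on this line has level at least $r$. The $2^L-1$ owned
lines are the items of the tournament. Note that for $r\leq\lambda$, the line
in direction $r$ through a point of level $\lambda$ is an item, owned by a
point of level $r-1$.

For each variable $X$, create a {\em pool} of $P2^{L-1}$ items. For each
$a\in\Sigma$, create $P$ tournaments for the atom $[X=a]$. In each of them,
the champion lists her lines in directions $1,\ldots,L$, followed by all the
leaves containing $[X=a]$. A guard of level $r-1<L$ lists her lines in
directions $1,\ldots,r$. If her level is 0, she then lists the pool of $X$.
Guards other than champions have utility $L$ for each item on their list and 0
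for the rest. Champions and clause agents have utility $L$ for every item.

Suppose that $\varphi$ has a satisfying assignment. In the tournaments for
false atoms, order the guards by increasing level. By induction on the level,
each guard other than the champion picks in round 1 the line that she owns.
Indeed, the earlier lines on her list have been taken by their owners, and the
other point on her own line comes after her. In particular, these guards take
nothing from the pools in round 1. In the tournaments for true atoms, use the
order of Lemma~\ref{grid}. In round 1, their guards of positive level take the
lines in direction 1. For each variable, they have $P2^{L-1}$ guards of level
0, and the pool has an item for each of them. Concatenate all these orders and
append the remaining agents. Every guard and every clause agent has utility
$L$ after round 1. The only guards who list true leaves are champions for true
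atoms, and they pick lines for $L$ rounds. By (i), the special agent also gets
utility $L$.

Conversely, suppose that a recursively balanced policy has egalitarian welfare
greater than $d$. Again by (ii), it suffices to bound the size of each
non-empty $\Lambda_X$. Consider the $P|\Lambda_X|$ tournaments for the atoms
$[X=a]$ with $a\in\Lambda_X$. All of their guards pick from their lists in
round 1. A champion does so because a leaf on her list survives the round. Any
other guard does so because otherwise her final utility would be zero. Each
tournament has one more guard than it has items, so one of its guards takes a
leaf or an item of the pool of $X$. Hence
\[
P\,|\Lambda_X|\leq P2^{L-1}+P-1,
\]
and so $|\Lambda_X|\leq2^{L-1}<Q$.

In both cases, the formula gadgets have $O(L^d|\varphi|)$ agents and items.
The numbers of guards and of further items are bounded by a fixed polynomial
in $|\varphi|$, $P$ and $Q$. This gives the running time.
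\myqed

\begin{remark}
The reduction does not depend on how ties are broken. Multiply all utilities
by $m^2$, and add $m-j+1$ to each agent's utility for the item that she ranks
$j$th. The rankings are unchanged and there are no ties. The two thresholds
become $m^2L$ and $m^2(d+1)$.
\end{remark}

\section{Limits of approximation}

By Theorem~\ref{red}, an algorithm with ratio less than $L/d$, for any of our
three classes, distinguishes 1-satisfiable formulas from formulas that are not
$Q$-satisfiable. We just run the policy that it returns and test whether the
welfare exceeds $d$. We now need formulas for which this distinction is hard
with $Q$ as large as possible.

ETH asserts that for some $\delta>0$, 3-SAT on $\nu$ variables cannot be
solved in time $O(2^{\delta\nu})$. It implies the corresponding statement for
3-colouring graphs on $\nu$ vertices \citep{ipz}. We use only the following
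well known consequence \citep[cf.][]{chkx}:
\begin{quote}
there is no constant $C$ such that, for every fixed $g$, we can decide in time
$O(N^C)$ whether a graph on $N$ vertices has a clique of size $g$.
\end{quote}
To see this, split the vertices of a graph to be coloured into $g$ parts of
nearly equal size. Make a vertex for each proper colouring of a part, and join
compatible colourings of different parts. The new graph has at most
$g3^{\lceil\nu/g\rceil}$ vertices, and its cliques of size $g$ are the proper
colourings of the original graph.

The next proof uses hashing to single out one value from each set $\Lambda_X$
within a monotone formula. This idea is due to \citet{marx}, who used it for
parameterized inapproximability.

\begin{mytheorem}\label{eth}
Suppose that ETH holds. For recursively balanced, balanced alternating or
strictly alternating policies, no polynomial time algorithm has ratio
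$o(\log n/\log\log n)$ for {\sc Maximum Utilitarian Welfare}, and none has
ratio $o(\log n)$ for {\sc Maximum Egalitarian Welfare}.
\end{mytheorem}
\myproof
Fix $g\geq2$. Constant factors in this proof may depend on $g$, but the
exponents of our size and time bounds do not. Let $G$ be a graph whose vertex
set $\Sigma$ has size $N$. Put $B=\lfloor N^{1/g}\rfloor$ and $K=gB^2$, and
let $H_K$ have range $\{1,\ldots,K\}$. With variables $X_1,\ldots,X_g$, define
\[
\varphi=\bigwedge_{h\in H_K}\ \bigvee_{y\in\{1,\ldots,K\}^g}\
\bigwedge_{i<j}\
\bigvee_{\substack{a,b\ \mathrm{adjacent}\\ h(a)=y_i,\ h(b)=y_j}}
\bigl([X_i=a]\wedge[X_j=b]\bigr).
\]
This formula has height 3. As $|H_K|=O(N^2)$ and $K^g\leq g^gN^2$, it has size
$O(N^6)$.

If $a_1,\ldots,a_g$ form a clique, then setting $X_i=a_i$ satisfies $\varphi$,
since for each $h$ we can take $y_i=h(a_i)$. Conversely, suppose that sets
$\Lambda_{X_i}$ of size at most $B$ make $\varphi$ true. Since
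$g\binom B2/K<1$, some $h\in H_K$ is injective on each of them. Take a tuple
$y$ whose subformula is true for this $h$. Each $\Lambda_{X_i}$ has at most
one element $a_i$ with $h(a_i)=y_i$. The inner conjunction then says that
these elements exist and are pairwise adjacent. So $\varphi$ is 1-satisfiable
if $G$ has a clique of size $g$, and otherwise it is not even $B$-satisfiable.

For large $N$, apply Theorem~\ref{red} with the largest $L$ for which
$Q\leq B$. Then $L=\Omega(\log N/\log\log N)$ for utilitarian welfare, and
$L=\Omega(\log N)$ for egalitarian welfare. The instance is built in time
$O(N^{C_0})$ for an absolute constant $C_0$. Thus $\log n=O(\log N)$, whilst
$n\geq Q$ tends to infinity with $N$. An algorithm as in the statement would
therefore have ratio less than $L/3$ for all sufficiently large $N$. If the
exponent of its running time is $C_1\geq1$, it would detect cliques of size
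$g$ in time $O(N^{C_0C_1})$, up to the fixed polynomial cost of running the
policy. The exponent is independent of $g$, which contradicts ETH.
\myqed

Theorems~\ref{egal} and~\ref{util} thus have the best possible order of
growth under ETH. The constant in the lower bound depends on the exponent of
the running time, so we do not identify a leading constant. If we assume only
that P $\neq$ NP, we still get the right power of $\log n$.

\begin{mytheorem}\label{np}
For recursively balanced, balanced alternating or strictly alternating
policies, and every fixed $\varepsilon\in(0,1)$, it is NP-hard to approximate
{\sc Maximum Utilitarian Welfare} or {\sc Maximum Egalitarian Welfare} within
$(\log n)^{1-\varepsilon}$.
\end{mytheorem}
\myproof
We use the following theorem of \citet{dfkrs}, as stated in Theorem 1.5 of
\citet{dhk}. Fix $\eta>0$ and put $\delta=2^{-(\log N)^{1-\eta}}$. Every
language in NP has a polynomial time verifier which, on inputs of length $N$,
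uses $O(\log N)$ random bits to choose $q=O(1/\eta)$ positions in a proof over
an alphabet of size polynomial in $1/\delta$, and decides on the basis of the
symbols there. For inputs in the language, some proof is always accepted. For
other inputs, every proof is accepted with probability at most $\delta$.

Take $\eta=\varepsilon/3$ and an NP-complete language. Let the variables be
the positions of the proof that may be read. Let $\varphi$ be the conjunction,
over the random strings, of the disjunction, over the accepted answers, of the
conjunction of the atoms that describe the answer. This formula has height 2
and polynomial size. It is 1-satisfiable for inputs in the language. If it is
$Q$-satisfiable, choose each symbol of a proof independently and uniformly
from its set, or arbitrarily if the set is empty. This proof is accepted with
probability at least $Q^{-q}$.

Apply Theorem~\ref{red} with $L=\lfloor(\log N)^{1-2\eta}\rfloor$. For either
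welfare, $\log Q=o((\log N)^{1-\eta})$. The reduction therefore takes
polynomial time, and $Q^{-q}>\delta$ for large $N$. So $\varphi$ is not
$Q$-satisfiable for inputs outside the language. Finally,
$\log n=O(\log N)$, and hence $L/2>(\log n)^{1-\varepsilon}$ for large $N$.
\myqed

\section{Other related work}

The hardness results of \citet{akwx} build on those of \citet{awx}, who ask
whether a policy can give an agent a specified set of items. \citet{pz} search
for a round robin order of high utilitarian welfare in order to assign
reviewers to papers. Their guarantee depends on a weak submodularity parameter
of the instance, whereas ours depend only on the number of agents. \citet{cr}
optimize over serial dictatorships, in which each agent acts only once.
\citet{bl} and \citet{knw} choose a policy without seeing the preferences, and
maximize welfare in expectation.

Another line of work bounds the welfare lost by picking in rounds.
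\citet{blms} show that the utilitarian price of round robin is $n$ for
normalized utilities. \citet{csy} compare recursively balanced policies by
their egalitarian price and their maximin share guarantees. These results
measure the cost of restricting or fixing the policy. Our results measure the
further cost of having to compute it.

\citet{mmoy} show that changing the order in round robin can be worth
$\lfloor\log_2n\rfloor$ items to an agent. Our tournaments exploit the same
effect, and Lemma~\ref{two} is a bound in the opposite direction.

The eating process has been linked to picking before. \citet{ck} prove that it
is asymptotically equivalent to random serial dictatorship when there are many
copies of each item. \citet{afsv} implement it by a lottery over allocations
that are envy free up to one item, using a decomposition into units of eating
time. By comparison, Lemma~\ref{late} applies to every recursively balanced
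policy on every instance, and Lemma~\ref{early} produces one order that serves
for several rounds and in both directions.

\section{Conclusions}

\begin{table}[htb]
\centering
\begin{tabular}{|l|c|c|c|}\hline
 & achievable & impossible under ETH & NP-hard\\ \hline
{\sc Maximum Utilitarian Welfare} & $O(\log n/\log\log n)$ &
$o(\log n/\log\log n)$ & $(\log n)^{1-\varepsilon}$\\ \hline
{\sc Maximum Egalitarian Welfare} & $O(\log n)$ & $o(\log n)$ &
$(\log n)^{1-\varepsilon}$\\ \hline
\end{tabular}
\caption{Polynomial time approximation ratios with additive utilities and
sincere picking. Each entry holds for recursively balanced, balanced
alternating and strictly alternating policies.}
\label{summary}
\end{table}

We have determined, under ETH, the order of the best ratio that a chair can
guarantee in polynomial time when agents pick in rounds.
Table~\ref{summary} collects the bounds. The egalitarian problem is the harder
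one, by a factor of $\log\log n$. For both objectives, a suitably ordered
snake draft achieves the optimal order of growth, even against the best
recursively balanced policy. Several questions remain. Do the tight lower
bounds follow from P $\neq$ NP alone? What ratio is possible for Nash welfare?
And what can the chair guarantee if the agents pick strategically?

\begin{thebibliography}{99}
\small

\bibitem[Abdulkadiro\u{g}lu and S\"onmez(1998)]{as}
Abdulkadiro\u{g}lu, A., and S\"onmez, T. 1998. Random serial dictatorship and
the core from random endowments in house allocation problems.
{\em Econometrica} 66(3).

\bibitem[Aziz et al.(2024)]{afsv}
Aziz, H.; Freeman, R.; Shah, N.; and Vaish, R. 2024. Best of both worlds: Ex
ante and ex post fairness in resource allocation. {\em Operations Research}
72(4).

\bibitem[Aziz, Kalinowski, Walsh and Xia(2015)]{akwx}
Aziz, H.; Kalinowski, T.; Walsh, T.; and Xia, L. 2015. Welfare of sequential
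allocation mechanisms for indivisible goods. arXiv:1511.08280.

\bibitem[Aziz, Walsh and Xia(2015)]{awx}
Aziz, H.; Walsh, T.; and Xia, L. 2015. Possible and necessary allocations via
sequential mechanisms. In {\em Proc.\ IJCAI}.

\bibitem[Bei et al.(2019)]{blms}
Bei, X.; Lu, X.; Manurangsi, P.; and Suksompong, W. 2019. The price of
fairness for indivisible goods. arXiv:1905.04910.

\bibitem[Bogomolnaia and Moulin(2001)]{bm}
Bogomolnaia, A., and Moulin, H. 2001. A new solution to the random assignment
problem. {\em Journal of Economic Theory} 100(2).

\bibitem[Bouveret and Lang(2011)]{bl}
Bouveret, S., and Lang, J. 2011. A general elicitation-free protocol for
allocating indivisible goods. In {\em Proc.\ IJCAI}.

\bibitem[Budish and Cantillon(2012)]{bc}
Budish, E., and Cantillon, E. 2012. The multi-unit assignment problem: Theory
and evidence from course allocation at Harvard. {\em American Economic Review}
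102(5).

\bibitem[Caragiannis and Rathi(2023)]{cr}
Caragiannis, I., and Rathi, N. 2023. Optimizing over serial dictatorships. In
{\em Proc.\ SAGT}.

\bibitem[Carter and Wegman(1979)]{cw}
Carter, J.~L., and Wegman, M.~N. 1979. Universal classes of hash functions.
{\em Journal of Computer and System Sciences} 18(2).

\bibitem[Celine, Suksompong and Yuen(2025)]{csy}
Celine, K.~F.; Suksompong, W.; and Yuen, S.~M. 2025. Comparing the fairness of
recursively balanced picking sequences. arXiv:2512.17604.

\bibitem[Che and Kojima(2010)]{ck}
Che, Y.-K., and Kojima, F. 2010. Asymptotic equivalence of probabilistic
serial and random priority mechanisms. {\em Econometrica} 78(5).

\bibitem[Chen et al.(2006)]{chkx}
Chen, J.; Huang, X.; Kanj, I.~A.; and Xia, G. 2006. Strong computational lower
bounds via parameterized complexity. {\em Journal of Computer and System
Sciences} 72(8).

\bibitem[Dinur et al.(2011)]{dfkrs}
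Dinur, I.; Fischer, E.; Kindler, G.; Raz, R.; and Safra, S. 2011. PCP
characterizations of NP: Toward a polynomially-small error-probability.
{\em Computational Complexity} 20(3).

\bibitem[Dinur, Harsha and Kindler(2015)]{dhk}
Dinur, I.; Harsha, P.; and Kindler, G. 2015. Polynomially low error PCPs with
polyloglog $n$ queries via modular composition. In {\em Proc.\ STOC}.
arXiv:1505.06362.

\bibitem[Erd\H{o}s and Szekeres(1935)]{es}
Erd\H{o}s, P., and Szekeres, G. 1935. A combinatorial problem in geometry.
{\em Compositio Mathematica} 2.

\bibitem[Impagliazzo, Paturi and Zane(2001)]{ipz}
Impagliazzo, R.; Paturi, R.; and Zane, F. 2001. Which problems have strongly
exponential complexity? {\em Journal of Computer and System Sciences} 63(4).

\bibitem[Kalinowski, Narodytska and Walsh(2013)]{knw}
Kalinowski, T.; Narodytska, N.; and Walsh, T. 2013. A social welfare optimal
sequential allocation procedure. In {\em Proc.\ IJCAI}. arXiv:1304.5892.

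\bibitem[Mahara et al.(2024)]{mmoy}
Mahara, R.; Mizutani, R.; Oki, T.; and Yokoyama, T. 2024. Position fair
mechanisms allocating indivisible goods. arXiv:2409.06423.

\bibitem[Marx(2013)]{marx}
Marx, D. 2013. Completely inapproximable monotone and antimonotone
parameterized problems. {\em Journal of Computer and System Sciences} 79(1).

\bibitem[Payan and Zick(2021)]{pz}
Payan, J., and Zick, Y. 2021. I will have order! Optimizing orders for fair
reviewer assignment. arXiv:2108.02126.

\end{thebibliography}

\end{document}
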